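# Integrability and the Exact Rate of Unrestarted Conjugate Gradient Methods with Accurate Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strictly convex quadratic, the conjugate gradient iteration with exact line searches and an arbitrary initial descent direction is shown to be an integrable map. This covers six classical formulas and the NPRP⁺ formula. The first integrals widen each eigenvalue of the Hessian into an interval. Either the method terminates, or its error stays between two constant multiples of $e^{-kG(0)}$, where $G$ is the Green function of the complement of these intervals. The same expression gives the convergence factor at a nondegenerate minimizer of a function with Hölder Hessian, unless the directions become orthogonal to the gradients, in which case convergence is sublinear. This is proved for all seven formulas with exact searches, and for FR and NPRP⁺ with sufficiently accurate inexact searches. In an example, the FR factor tends to zero as the starting point approaches the solution, while the PRP factor does not.

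## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function with gradient $g$. A conjugate gradient (CG) method for minimizing $f$ generates

$$x_{k+1}=x_k+t_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1}$$

where $g_k=g(x_k)$. The standard start is $d_1=-g_1$, but we allow any descent direction $d_1$. With $y_{k-1}=g_k-g_{k-1}$, the classical parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{\rm CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}},\quad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{y_{k-1}^Td_{k-1}},$$

$$\beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{\rm LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}},\quad \beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{y_{k-1}^Td_{k-1}}. \tag{2}$$

The line search is called exact if $g_{k+1}^Td_k=0$.

Al-Baali [1], Gilbert and Nocedal [2], and Dai and Yuan [3] established global convergence of such methods without periodic restarts. Wu et al. [4] introduced

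$$\beta_k^{\rm NPRP^+}=\max\left\{0,\ \frac{\|g_k\|^2-(1-\theta)|g_k^Td_{k-1}|}{\|g_{k-1}\|^2+\mu|g_k^Td_{k-1}|}\right\},\qquad 0<\theta<1<\mu, \tag{3}$$

and obtained sufficient descent and $\liminf\|g_k\|=0$ under the weak Wolfe line search. (We follow their definition (19)–(20). Their convergence proof displays a different numerator.) These theorems do not say how fast the methods converge.

Cohen [5] proved $n$-step quadratic convergence for periodically restarted methods. An unrestarted method, however, enters the nearly quadratic region with a direction other than $-g_k$. Crowder and Wolfe [6] showed that convergence can then be merely linear. Powell [7] proved that on a quadratic it is either finite or only linear, and in [8] he showed that FR can be very slow. Later work gives worst-case estimates, such as those of Ovtchinnikov [9] for CG eigensolvers and of Das Gupta et al. [10] for strongly convex functions. To our knowledge, the actual convergence factor of a general run has not been determined, even on a quadratic.

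The purpose of this paper is to determine it. We observe that the unrestarted method and the billiard in an ellipsoid are one map, restricted to two different levels of a conserved quantity.

The tools come from other subjects. Integrable maps of this kind were studied by Moser and Veselov [11] and Ragnisco [12], and our $2\times2$ matrices are modeled on those of the Neumann system [13]. Green functions of several intervals govern extremal polynomials [14] and matrix iterations [15]. Greenbaum [16] showed that CG with small rounding errors behaves like exact CG for a matrix with clustered eigenvalues. Theorem 7 below is an exact counterpart for a wrong direction of any size.

Section 2 constructs the first integrals. Section 3 finds the rate on quadratics, and Section 4 treats general functions under asymptotically exact searches. Section 5 gives three examples.

## 2. The Map and Its Properties

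In Sections 2 and 3, $f(x)=\frac12\|x-x^*\|_A^2$, where $A$ is symmetric positive definite with distinct eigenvalues $\lambda_1<\dots<\lambda_m$ of any multiplicities. Put

$$\kappa=\lambda_m/\lambda_1,\qquad \chi(z)=\prod_{i=1}^m(1-z/\lambda_i).$$

Define $\Phi(g,p)=(g',p')$ by

$$g'=g+\tau Ap,\quad \tau=\frac1{p^TAp};\qquad p'=p-wg',\quad w=\frac1{\|g'\|^2}. \tag{4}$$

The corresponding step is $x'=x+\tau p$, and the orbit *terminates* if $g'=0$. The map commutes with the scaling $(g,p)\mapsto(cg,p/c)$, $c>0$. It preserves $J=g^Tp$, and

$$f(x)-f(x')=-(J+\tfrac12)\tau. \tag{5}$$

**Proposition 1.** *Let (1) use exact searches and any one formula in (2)–(3), and put $p_k=d_k/\|g_k\|^2$. Then, for $k\ge3$ and until termination, $(g_k,p_k)$ is an orbit of $\Phi$ with $J=-1$. For PRP, LS, and HS, also $g_{k+1}^Tg_k=0$ for $k\ge3$.*

*Proof.* Exactness gives $g_k^Td_k=-\|g_k\|^2$ for $k\ge2$. Hence, for $k\ge3$, all denominators in (2) agree and (3) equals $\beta_k^{\rm FR}$. The HS formula gives $d_k^TAd_{k-1}=0$, so

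$$g_{k+1}^Tg_k=\beta_kg_{k+1}^Td_{k-1}=\beta_kt_kd_k^TAd_{k-1}=0.$$

Thus $\beta_{k+1}=\beta_{k+1}^{\rm FR}$ in every case. Dividing the recurrence for $d_{k+1}$ by $\|g_{k+1}\|^2$ and using $t_kd_k=p_k/(p_k^TAp_k)$ gives (4). □

Other levels of $J$ also have a meaning. Since $p^T(g'-g)=1$, the DY direction is $\|g'\|^2p'$. So $J=-1/\omega$ is the DY method with every step equal to $\omega$ times the exact one. When $J=-\frac12$, we have $f(x')=f(x)$ and $p'=p-2(g'^Tp)g'/\|g'\|^2$. This is the billiard in a level ellipsoid of $f$.

For complex $z$, define

$$U=g^T(A-z)^{-1}g,\quad V=g^TA(A-z)^{-1}p,\quad W=p^TA(A-z)^{-1}p,$$

$$L^\pm(g,p)=\begin{pmatrix}zU&V\pm\frac12\\ V\pm\frac12&W\end{pmatrix},\qquad R^\pm(g,p)=-4\chi^2\det L^\pm(g,p). \tag{6}$$

Each $R^\pm$ is a polynomial in $z$ of degree $2m$, with the same leading coefficient as $\chi^2$. Its coefficients are polynomials in $(g,p)$ that are invariant under scaling. We write

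$$B=V+\tfrac12,\qquad D=B^2-zUW,\qquad R=R^+=4\chi^2D.$$

Note that $R^-(g,p)=\chi^2$ if $g=0$ or $p=0$.

**Proposition 2.** *With $M'=\begin{pmatrix}1&\tau z\\0&1\end{pmatrix}$ and $M''=\begin{pmatrix}1&0\\-w&1\end{pmatrix}$,*

$$L^-(g',p)=M'L^+(g,p)M'^T,\qquad L^+(g',p-wg')=M''L^-(g',p)M''^T. \tag{7}$$

*The second identity holds for arbitrary $p$ and $g'\ne0$, with $w=1/\|g'\|^2$. In particular, $R$ is constant along every orbit.*

*Proof.* From $A(A-z)^{-1}=I+z(A-z)^{-1}$ we get $p^TA^2(A-z)^{-1}p=1/\tau+zW$. The values at $(g',p)$ are therefore

$$U'=U+2\tau B+\tau^2zW,\qquad V'-\tfrac12=B+\tau zW.$$

Likewise $g'^TA(A-z)^{-1}g'=1/w+zU'$, so the values at $(g',p-wg')$ satisfy

$$V''+\tfrac12=(V'-\tfrac12)-wzU',\qquad W''=W-2w(V'-\tfrac12)+w^2zU'.$$

These are the entries of (7). Both $M'$ and $M''$ have determinant one. □

**Proposition 3.** *If $J<-\frac12$, the roots $z_1\le\dots\le z_{2m}$ of $R$ are real and positive, and $z_{2i-1}\le\lambda_i\le z_{2i}$. Moreover,*

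$$\prod_j z_j=(2J+1)^2\prod_i\lambda_i^2,\qquad \sum_jz_j=2\sum_i\lambda_i+4E, \tag{8}$$

*where*

$$E=g^TAp+\|g\|^2p^TAp=(p^TAp)\,g'^Tg. \tag{9}$$

*Proof.* Let $g^i,p^i$ be the projections onto the $i$th eigenspace. Then $R(\lambda_i)$ is a positive multiple of

$$((g^i)^Tp^i)^2-\|g^i\|^2\|p^i\|^2.$$

So $R(\lambda_i)\le0$, with equality if $\lambda_i$ is simple.

Suppose first that every $g^i\ne0$. Then $U$ has a zero in each $(\lambda_i,\lambda_{i+1})$, and there $R=4\chi^2B^2\ge0$. Also $R(0)=(2J+1)^2>0$, and $R(z)>0$ for large $z$. Thus $R$ has weakly alternating signs at $2m+1$ points. Adding a small interpolating polynomial makes the signs strict, and continuity of roots gives the stated ordering. The case in which some $g^i=0$ follows by continuity.

The value $R(0)$ gives the product in (8). The expansion $R/\chi^2=1-4E/z+O(z^{-2})$ gives the sum. □

We call $[z_{2i-1},z_{2i}]$ the *bands* of the orbit and put

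$$S=\{z\in\mathbb R:R(z)\le0\}=\bigcup_{i=1}^m[z_{2i-1},z_{2i}]. \tag{10}$$

All bands are points exactly when $R=\chi^2$.

For $J=-1$, the number $T=\|g\|\|p\|$ is the secant of the angle between $p$ and $-g$. By (9),

$$\lambda_1T^2-\lambda_mT\le E\le\lambda_m(T^2+T). \tag{11}$$

**Theorem 4.** *Suppose that $m=n\ge2$, and let $g^i,p^i$ be coordinates in an orthonormal eigenbasis.*

*(a) The map $\Phi$ is completely integrable: it is symplectic, and*

$$I_i=g^ip^i+(p^i)^2\|g\|^2+\sum_{j\ne i}\frac{\lambda_j(g^ip^j-g^jp^i)^2}{\lambda_i-\lambda_j},\qquad 1\le i\le n, \tag{12}$$

*are Poisson commuting first integrals, independent on an open dense set.*

*(b) Let $r_i>0$ satisfy $\prod r_i=\prod\lambda_i$. If the closed intervals with endpoints $\lambda_i,r_i$ are pairwise disjoint, they are the bands of an orbit with $J=-1$.*

*(c) For almost every $c$ with $\sum c_i=0$, the set $\{J=-1,\ I=c\}$ modulo scaling is empty or a finite union of $(n-1)$-tori. A power of $\Phi$ acts on each torus by translation.*

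*Proof.* (a) The two halves of (4) are shears by the gradients of $\frac12\log p^TAp$ and $-\frac12\log\|g\|^2$, so they are symplectic. Partial fractions give

$$D=\frac14+\sum_i\frac{\lambda_iI_i}{\lambda_i-z},$$

so each $I_i$ is conserved. Next,

$$\nabla_gD=2(A-z)^{-1}(BAp-zWg),\qquad \nabla_pD=2A(A-z)^{-1}(Bg-zUp).$$

Put $v(z)=(zU,B,zW)$ and $N=(A-z)^{-1}(A-\zeta)^{-1}$. Substitution yields

$$\{D(z),D(\zeta)\}=4\,(v(z)\times v(\zeta))\cdot(g^TANg,\ g^TANp,\ p^TA^2Np).$$

By the resolvent identity, the last vector is $(v(z)-v(\zeta))/(z-\zeta)$. Hence the bracket vanishes, and taking residues gives $\{I_i,I_j\}=0$. The polynomials $I_i$ are independent because their lowest-order terms $g^ip^i$ are.

(b) Put $D^*=\frac14\prod(z-r_i)/(z-\lambda_i)$ and choose a point $\nu_j$ in each of the $n-1$ gaps. Then $D^*(\nu_j)>0$. By interlacing, $-\prod(z-\nu_j)/\prod(z-\lambda_i)$ equals $U$ for some $g$ with nonzero coordinates.

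The equations $B(0)=-\frac12$ and $B(\nu_j)=\sqrt{D^*(\nu_j)}$ form a nonsingular Cauchy system for $p$. For its solution, $J=-1$. The polynomial $\chi(D-D^*)$ has degree less than $n$ and vanishes at $0,\nu_1,\dots,\nu_{n-1}$. Thus $D=D^*$.

(c) Evaluating $D(0)$ gives $\sum I_i=J+J^2$. On $J=-1$, the Hamiltonian flow of this sum is the scaling. By Sard's theorem, almost every $c$ is a regular value of $I$, regarded as a map from $\{J=-1\}$ to $\{\sum c_i=0\}$. The quotient level set is compact by (11).

We now apply the usual Liouville–Arnold argument. The integrals $I_1,\dots,I_{n-1}$ induce commuting, pointwise independent vector fields on this $(n-1)$-manifold, so its components are tori. For $c\ne0$ no orbit terminates, because termination gives $R=R^-(0,p)=\chi^2$. The injective map $\Phi$ commutes with the flows. It therefore permutes the tori, and a power that fixes each torus acts on it by translation. □

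## 3. Rate of Convergence on Quadratics

Let $S_0=\bigcup_{j=1}^l[a_j,b_j]$ be the union of the bands of positive length, written as disjoint intervals in increasing order. Let $G$ be the Green function of $\mathbb C\setminus S_0$ with pole at infinity. It is continuous, zero on $S_0$, positive and harmonic elsewhere, and equals $\log|z|+O(1)$ at infinity. Define

$$\rho(S)=e^{-G(0)},$$

and set $\rho(S)=0$ if $S_0$ is empty. Explicitly [14],

$$G(0)=\int_0^{a_1}\frac{|h(x)|\,dx}{\sqrt{\prod_j(x-a_j)(x-b_j)}}, \tag{13}$$

where $h$ is the monic polynomial of degree $l-1$ for which $h/\sqrt{\prod_j(x-a_j)(x-b_j)}$ has integral zero over each gap. The number $\rho(S)$ increases with $S$, and

$$\rho([a,b])=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$

We need the following form of the Bernstein–Walsh inequality.

**Lemma 5.** *Let $S_0\neq\emptyset$ and let $\Psi$ be holomorphic on $\mathbb C\setminus S_0$. Suppose that $\limsup|\Psi|\le C$ at every point of $S_0$, and that $\Psi=O(|z|^j)$ at infinity for some $j\in\mathbb Z$. Then $|\Psi(0)|\le C\rho(S)^{-j}$.*

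*Proof.* The subharmonic function $\log|\Psi|-jG$ is bounded above near infinity, so it extends there. Apply the maximum principle. □

**Theorem 6.** *Consider any orbit of $\Phi$ with $J<-\frac12$. It terminates if and only if $R=\chi^2$, and then it does so within $m$ steps. Otherwise $\rho=\rho(S)\in(0,1)$ and, for all $k\ge1$,*

$$K^{-1}\rho^{\,k+m-1}\le\frac{\|x_{k+1}-x^*\|_A}{\|x_1-x^*\|_A}\le K\rho^{\,k-m+1}, \tag{14}$$

*where $K=\max_{z\in S}\max_i\prod_{j\ne i}|1-z/\lambda_j|$.*

*Proof.* If $g_{k+1}=0$, then $R=R^-(0,p_k)=\chi^2$. Suppose now that $g_1,\dots,g_{k+1}$ are nonzero. Put $\tau_j=1/(p_j^TAp_j)$ and $w_j=1/\|g_j\|^2$, and let $M_j$ be the matrix $M''M'$ of step $j$.

By induction, the entries in the first column of $M_k\cdots M_1$ have degree at most $k-1$, and those in the second column have degree exactly $k$. At $z=0$ the product is unit lower triangular. Its first row is therefore $(P,zQ)$, with

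$$P(0)=1,\qquad \deg P\le k-1=\deg Q.$$

By (7), $U_{k+1}=P^2U_1+2PQB_1+zQ^2W_1$. Multiplying by $U_1$ gives the Pell-type identity

$$U_1U_{k+1}=(PU_1+QB_1)^2-Q^2D. \tag{15}$$

By Proposition 3, $R$ has a holomorphic square root on $\mathbb C\setminus S_0$ that is positive on $(-\infty,0]$. Put $Y=\sqrt R/(2\chi)$. Then

$$Y^2=D,\qquad Y(\infty)=\tfrac12,\qquad Y(0)=-(J+\tfrac12)=-B_1(0).$$

The functions

$$\Psi_\pm=\chi\,\bigl(PU_1+Q(B_1\pm Y)\bigr) \tag{16}$$

are holomorphic on $\mathbb C\setminus S_0$. By (15), their product is $(\chi U_1)(\chi U_{k+1})$, a polynomial of degree $2m-2$. Since $B_1+Y\to1$ at infinity, $\Psi_+$ has exact order $m+k-1$ there. Consequently,

$$\Psi_-=O(|z|^{m-k-1}),\qquad \Psi_+(0)=U_1(0),\qquad \Psi_-(0)=U_{k+1}(0). \tag{17}$$

Here $U_j(0)=\|x_j-x^*\|_A^2>0$.

If $R=\chi^2$, then $\Psi_-$ is a polynomial. For $k=m$ it would vanish identically, contrary to (17). So the orbit terminates within $m$ steps.

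Otherwise $S_0\ne\emptyset$. On $S$,

$$|\chi U_j|=\Bigl|\sum_i\frac{\|g_j^i\|^2}{\lambda_i}\prod_{s\ne i}(1-z/\lambda_s)\Bigr|\le KU_j(0).$$

The boundary values of $\sqrt R$ on $S_0$ are purely imaginary, so those of $\Psi_+$ and $\Psi_-$ are complex conjugates. Hence, on $S_0$,

$$|\Psi_\pm|^2=\chi^2U_1U_{k+1}\le K^2U_1(0)U_{k+1}(0).$$

Lemma 5 applied to $\Psi_+$ gives the left inequality in (14). Applied to $\Psi_-$, it gives the right one. □

The constant $K$ depends on $m$. The next theorem gives a description without such a constant: the run has the same relative errors as a correctly started linear CG method on an enlarged spectrum.

**Theorem 7.** *For a nonterminating orbit with $J<-\frac12$, there is a positive measure $\nu$, supported on $S$ and at most $m-1$ further points of $[\lambda_1,\lambda_m]$, such that for all $k$*

$$\frac{f(x_{k+1})}{f(x_1)}=\min_{\deg \psi\le k,\ \psi(0)=1}\frac{\int\psi(x)^2x^{-1}d\nu}{\int x^{-1}d\nu}\le4\rho([z_1,z_{2m}])^{2k}. \tag{18}$$

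*Proof.* Define $(\psi_{k+1},\pi_{k+1})^T=M_k(\psi_k,\pi_k)^T$, starting from $(\psi_1,\pi_1)=(1,-w_1)$. Then $\psi_k(0)=1$, $\pi_k=-\sum_{j\le k}w_j\psi_j$, and

$$w_kz\psi_k=\frac{\psi_k-\psi_{k+1}}{\tau_k}+\frac{\psi_k-\psi_{k-1}}{\tau_{k-1}},$$

with the last term absent for $k=1$. By Favard's theorem [17], polynomials satisfying such a recurrence with $w_k,\tau_k>0$ are orthogonal for a positive measure $\nu$. Normalize its mass to $1/w_1$.

To locate its support, put $p_0=p_1+w_1g_1$, $B_0=B_1+w_1zU_1$, and $W_0=p_0^TA(A-z)^{-1}p_0$. The second identity in (7) gives $D=B_0^2-zU_1W_0$. Also $p_0\ne0$, since $R\ne\chi^2$. Consider

$$F=\frac{U_1}{B_0-Y}=\frac{B_0+Y}{zW_0}.$$

The first expression shows that $F$ is regular at $0$ and that $F\sim1/(w_1z)$ at infinity. The second shows that its only poles off $S$ are zeros of $W_0$. There are at most $m-1$ of these, all in $[\lambda_1,\lambda_m]$.

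Since $\psi_{k+1}=P-w_1zQ$, relations (16)–(17) give

$$\psi_{k+1}F+Q=\frac{\Psi_-}{\chi(B_0-Y)}=O(|z|^{-k-1}).$$

Thus, on a large circle, $\frac1{2\pi i}\oint\psi F\,dz=\int\psi\,d\nu$ for every $\psi=\psi_k$, and hence for every polynomial. The moments of $\nu$ grow at most geometrically, so $\nu$ has compact support and $F(z)=\int(z-x)^{-1}d\nu$ off the real axis. By Stieltjes inversion, $\nu$ vanishes on intervals where $F$ is real and analytic. This proves the claim about the support.

By orthogonality, the least numerator in (18) is $N_{k+1}$, where

$$N_k=\int\psi_k^2x^{-1}d\nu=\int\psi_kx^{-1}d\nu.$$

Chebyshev polynomials give the inequality in (18), and hence $N_k\to0$. Moreover, $N_k-N_{k+1}=-\tau_k\int\pi_k\,d\nu=\tau_k$. Since $f(x_k)\to0$ by Theorem 6, comparison with (5) gives $f(x_k)=-(J+\frac12)N_k$. □

By Proposition 1 and (9), the PRP, LS, and HS methods move on the level $E=0$. The bands then give their worst case. Estimates of the following type go back to [9]. We include a derivation because it identifies an orbit attaining the bound (Example 13).

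**Corollary 8.** *If $J=-1$ and $E=0$, then*

$$\rho(S)\le\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}. \tag{19}$$

*Proof.* For $m=1$, (8) forces $R=\chi^2$. For $m\ge2$, put $a=z_1$, $b=z_{2m}$, $c=(\lambda_1+\lambda_m)/2$, and $\varphi(x)=\log x-x/c$. By (8), $\sum\varphi(z_j)=2\sum\varphi(\lambda_i)$.

The function $\varphi$ increases up to $c$ and then decreases, and $z_{2i},z_{2i+1}\in[\lambda_i,\lambda_{i+1}]$. Therefore

$$\sum_{j=2}^{2m-1}\varphi(z_j)\le2\varphi(c)+2\sum_{i=2}^{m-1}\varphi(\lambda_i).$$

Hence $\varphi(a)+\varphi(b)\ge2\varphi(\lambda_1)+2\varphi(\lambda_m)-2\varphi(c)$, which gives

$$\frac{a+b}c\le2+2\log\frac{c\sqrt{ab}}{\lambda_1\lambda_m}\le\frac{2c\sqrt{ab}}{\lambda_1\lambda_m}.$$

So $u=(a+b)/\sqrt{ab}\le(\kappa+1)^2/(2\kappa)$. Finally, $\rho(S)^2\le\rho([a,b])^2=(u-2)/(u+2)$. □

## 4. Rate of Convergence for General Functions

We make two assumptions.

**Assumption A.** The function $f$ is $C^2$ near $x^*$, $g(x^*)=0$, and $A=\nabla^2f(x^*)$ is positive definite. For some $\alpha\in(0,1]$, $\|\nabla^2f(x)-A\|=O(\|x-x^*\|^\alpha)$.

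**Assumption B.** The iteration (1) is infinite and $x_k\to x^*$. For all large $k$, $g_k^Td_k<0$, and one of the following holds throughout.

- **(F)** $\beta_k^{\rm NPRP^+}\le\beta_k\le\beta_k^{\rm FR}$ and $|g_{k+1}^Td_k|\le C\|g_k\|^\alpha|g_k^Td_k|$.
- **(P)** $\beta_k=\beta_k^{\rm PRP}$ and the search is exact.

With exact searches, these cases cover all seven formulas. Finitely many initial steps may be arbitrary. Wolfe searches whose relative error does not tend to zero are not covered.

Put $p_k=-d_k/(g_k^Td_k)$, so that $g_k^Tp_k=-1$. Define $R_k,E_k,T_k$ from $(g_k,p_k)$ and $A$ as in Section 2. Further, let

$$\Delta_k=f(x_k)-f(x^*),\qquad \varepsilon_k=\Delta_{k-1}^{\alpha/2},\qquad q_k=\frac{\|g_{k+1}\|}{\|g_k\|},$$

$$\hat p_{k+1}=p_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \delta_k=\|g_{k+1}\|\,\|p_{k+1}-\hat p_{k+1}\|.$$

We use any fixed norm on polynomials of degree at most $2m$.

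**Lemma 9.** *Under Assumptions A and B, for large $k$,*

$$\frac1{2\kappa T_k^2}\le1-\frac{\Delta_{k+1}}{\Delta_k}\le\frac{2\kappa}{T_k^2}, \tag{20}$$

$$g_{k+1}=g_k+\frac{Ap_k}{p_k^TAp_k}+O(\varepsilon_k\|g_k\|). \tag{21}$$

*In case (P), $T_k$ is bounded and $E_k\to0$. For large $k$ with $T_k\le M$, with constants depending on $M$,*

$$\delta_k=O(\sqrt{\varepsilon_k})\ \text{ in case (F)},\qquad \delta_k=O(\varepsilon_k/q_k)\ \text{ in case (P)}, \tag{22}$$

$$\|R_{k+1}-R_k\|=O(\varepsilon_k+\delta_k),\qquad \|R_k-\chi^2\|=O(\varepsilon_k+q_k). \tag{23}$$

*Proof.* Let $H_k$ be the mean Hessian on $[x_k,x_{k+1}]$, and put $\sigma_k=g_{k+1}^Tp_k$. Then $H_k\to A$, $\sigma_k\to0$, and

$$x_{k+1}-x_k=\frac{(1+\sigma_k)p_k}{p_k^TH_kp_k}.$$

Taylor's formula gives

$$\Delta_k-\Delta_{k+1}=\frac{1+o(1)}{2p_k^TAp_k},\qquad \Delta_k=\frac{1+o(1)}2\,g_k^TA^{-1}g_k.$$

This proves (20). In particular $\Delta_k$ decreases, so $H_j-A$ and $\sigma_j$ are $O(\varepsilon_k)$ for $j=k-1,k$. Since $1/\|p_k\|\le\|g_k\|$, we obtain (21) and $q_k=O(1)$.

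In case (F), put $\gamma_k=-g_k^Td_k/\|g_k\|^2$. From $0\le\beta_{k+1}\le\beta_{k+1}^{\rm FR}$ we get $|\gamma_{k+1}-1|\le|\sigma_k|\gamma_k$. So $\gamma_k$ is bounded, and both $\gamma_k$ and $\gamma_{k+1}$ are $1+O(\varepsilon_k)$.

Write $\beta_{k+1}=(1-v_k)\beta_{k+1}^{\rm FR}$, with $0\le v_k\le1$. By (3),

$$v_k\le\frac{|g_{k+1}^Td_k|}{\|g_{k+1}\|^2}+\mu\frac{|g_{k+1}^Td_k|}{\|g_k\|^2}=O(\varepsilon_k/q_k^2).$$

Hence $v_kq_k\le\sqrt{v_k}\,q_k=O(\sqrt{\varepsilon_k})$. Now (22) follows from

$$\gamma_{k+1}p_{k+1}=\hat p_{k+1}+\bigl((1-v_k)\gamma_k-1\bigr)p_k$$

and $\|g_{k+1}\|\|\hat p_{k+1}\|\le q_kM+1$.

In case (P), $\beta_{k+1}=g_{k+1}^TH_kd_k/(d_k^TH_kd_k)$. Thus $\|d_{k+1}\|=O(\|g_{k+1}\|)$, so $T_k$ is bounded. Also $d_k^TH_{k-1}d_{k-1}=0$. As in Proposition 1,

$$g_{k+1}^Tg_k=t_k\beta_kd_k^T(H_k-H_{k-1})d_{k-1}=O(\varepsilon_k\|g_k\|^2), \tag{24}$$

because $\|\beta_kd_{k-1}\|\le\|d_k\|$ and $t_k\|d_k\|^2=O(\|g_k\|^2)$. Together with (9) and (21), this gives $E_k\to0$. It also gives (22), since

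$$p_{k+1}-\hat p_{k+1}=-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}\,p_k.$$

To prove (23), scale so that $\|g_k\|=1$. By (7) and (21),

$$R_k=R^-(g_{k+1},p_k)+O(\varepsilon_k),\qquad R^-(g_{k+1},p_k)=\chi^2+O(q_k).$$

By (7) again, $R^-(g_{k+1},p_k)=R^+(g_{k+1},\hat p_{k+1})$. After rescaling to $\|g_{k+1}\|=1$, both $p_{k+1}$ and $\hat p_{k+1}$ are bounded. So this polynomial equals $R_{k+1}+O(\delta_k)$. □

**Theorem 10.** *Under Assumptions A and B, exactly one of the following holds.*

*(i) $T_k\to\infty$ and $\Delta_{k+1}/\Delta_k\to1$.*

*(ii) $T_k$ is bounded, $R_k$ converges to a polynomial $R_\infty$ with band set $S_\infty$, and*

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=\rho(S_\infty)<1. \tag{25}$$

*If this limit is zero, then $\|x_{k+m}-x^*\|/\|x_k-x^*\|\to0$.*

*In case (P), alternative (ii) holds and the limit satisfies (19).*

*Proof.* If $T_k\to\infty$, then (20) gives (i). Suppose otherwise. We first show that $T_k$ is bounded and $R_k$ converges.

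In case (F), (11) gives a number $E^*$ such that $E_k\le E^*$ infinitely often. It also gives an $M$ such that $E\le E^*+1$ implies $T\le M$. Take a large $k_0$ with $E_{k_0}\le E^*$. If $T_j\le M$ for $k_0\le j\le k$, then $\Delta_j$ decreases geometrically on this range by (20). Hence (22)–(23) give

$$\sum_{j=k_0}^k\|R_{j+1}-R_j\|\le C'\sqrt{\varepsilon_{k_0}},$$

where $C'$ is independent of $k$ and $k_0$. By (8), $E$ is an affine function of $R$. For $k_0$ large enough, it follows that $E_{k+1}\le E^*+1$, and so $T_{k+1}\le M$. By induction, the bound holds for all $k\ge k_0$, and $R_k$ converges.

In case (P), $T_k$ is bounded, so $\sum\varepsilon_k<\infty$. Either $R_k\to\chi^2$, or $\|R_k-\chi^2\|\ge2\eta$ infinitely often for some $\eta>0$. For large $k$ with $\|R_k-\chi^2\|\ge\eta$, (23) bounds $q_k$ away from zero. Then $\|R_{k+1}-R_k\|=O(\varepsilon_k)$. Starting from a sufficiently late index at which the distance is at least $2\eta$, the distance therefore stays at least $\eta$, and $R_k$ converges.

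It remains to find the rate. The states $(g_k/\|g_k\|,\|g_k\|p_k)$ are bounded. Each of their limit points has $J=-1$ and $R=R_\infty$, so $S_\infty$ is defined. Take a convergent subsequence. By (21)–(22), any fixed number of the following states, scaled by the same factor, converge to the $\Phi$-orbit of the limit, as long as that orbit has not terminated.

If $R_\infty\ne\chi^2$, that orbit never terminates. Put $\rho=\rho(S_\infty)$. By Theorem 6, for each $N$, every limit point of $(\Delta_{k+N}/\Delta_k)^{1/2}$ lies in

$$[K^{-1}\rho^{N+m-1},\ K\rho^{N-m+1}].$$

Multiplying over blocks of length $N$, taking roots, and letting $N\to\infty$ gives (25).

If $R_\infty=\chi^2$, the limit orbit terminates after some $j\le m$ steps. By (21), $\Delta_{k+j}/\Delta_k\to0$ along the subsequence. Since $\Delta_k$ decreases and the subsequence was arbitrary, $\Delta_{k+m}/\Delta_k\to0$.

The assertion about case (P) follows from $E_k\to0$ and Corollary 8. □

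**Corollary 11.** *Suppose that Assumption A holds, $d_1=-g_1$, and each $t_k$ is the first local minimizer along $d_k$. If $x_1$ is close enough to $x^*$, then the FR, CD, DY, and NPRP⁺ methods either terminate or satisfy*

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}\le C\|x_1-x^*\|^{\alpha/n}, \tag{26}$$

*where $C$ depends only on $f$.*

*Proof.* The four methods coincide, and their iterates stay in a small convex component of a level set. Thus the estimates of Lemma 9 hold from $k=1$, with $\Delta_0=\Delta_1$ and constants depending only on $f$ and $M$. Here $\delta_k=0$, $T_1=1$, and $R_1=R^-(g_1,0)=\chi^2$. With $r=\|x_1-x^*\|$, the induction in Theorem 10 gives $x_k\to x^*$ and $R_\infty-\chi^2=O(r^\alpha)$.

Let $c(z)=\det(I-zA^{-1})$. Since $R_\infty$ vanishes at each simple eigenvalue, $\tilde c=cR_\infty/\chi^2$ is a polynomial. The coefficients of $\tilde c-c$ are $O(r^\alpha)$. On the uniformly bounded set $S_\infty$ we have $c\tilde c\le0$, so $|c|\le|c-\tilde c|=O(r^\alpha)$ there. Since $c(0)=1$, Lemma 5 gives $\rho(S_\infty)^n=O(r^\alpha)$. □

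## 5. Examples

**Example 12.** For $A=I$ and $J=-1$, we have $R=(1+z)^2-4T^2z$ and $K=1$. By (14), each step multiplies the error by exactly $\sqrt{1-T^{-2}}$. This recovers Powell's example in [8].

For $A=\operatorname{diag}(1,2)$, $g=(1,0)^T$, and $p=(-1,1)^T$, we obtain $I_1=-2$, $I_2=2$, and

$$S=\left[\tfrac{11-\sqrt{113}}2,\,1\right]\cup\left[2,\,\tfrac{11+\sqrt{113}}2\right].$$

In this case (13) is an elliptic integral.

**Example 13.** The bound (19) is attained for every $\kappa>1$. Identify $\mathbb R^4$ with $\mathbb C^2$, and put

$$\xi=\frac{\kappa-1}{\kappa+1},\quad A=\operatorname{diag}(1-\xi,1+\xi),\quad \beta=\frac{\xi^2}{2-\xi^2},\quad \zeta_\pm=\frac{\xi(\pm1+i\sqrt{1-\xi^2})}{2-\xi^2}.$$

Let $t=1+\beta$, $g_k=(\zeta_+^k,\zeta_-^k)$, and $d_k=(tA)^{-1}(g_{k+1}-g_k)$. Since $|\zeta_\pm|^2=\beta$ and $2\operatorname{Re}\zeta_\pm=\pm t\xi$, we have

$$d_k=-g_k+\beta d_{k-1},\qquad g_{k+1}^Tg_k=0,\qquad g_{k+1}^Td_k=\beta^k\left(-\tfrac\xi2+\tfrac\xi2\right)=0.$$

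The searches are exact, and all seven formulas return $\beta$. The convergence factor is $\sqrt\beta$, which equals the right side of (19). Powell's restart test [8], which monitors $|g_{k+1}^Tg_k|$, is never triggered on this orbit.

**Example 14.** Corollary 11 fails for PRP. Let

$$f(u,v,w)=\tfrac12(u^2+2v^2+3w^2)+u^3+w(u-2v)^2,\qquad x_1=r(2,1,0)^T,$$

with $r>0$ small, and use the start and line search of Corollary 11. By (26), the FR factor is $O(r^{1/3})$. We show that the PRP factor stays above a positive constant.

Up to errors $O(r^2)$,

$$d_1=-r(2,2,0)^T,\quad x_2=\tfrac r3(2,-1,0)^T,\quad g_2=\tfrac r3(2,-2,0)^T,\quad d_2=\tfrac r9(-8,4,0)^T,\quad x_3=0.$$

Also $\beta_2=\frac19+O(r)$ and $t_2=\frac34+O(r)$. The third coordinates of $d_1$ and $x_2$ vanish exactly. Those of $g_2$ and $g_3$ are therefore $\frac{16}9r^2+O(r^3)$ and $-4r^2+O(r^3)$.

Because $f$ is cubic, $H_k$ is the Hessian at the midpoint of the step. The identity in (24) then gives $g_3^Tg_2=-\frac89r^3+O(r^4)$. Thus $\beta_3^{\rm PRP}=r+O(r^2)$.

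By (7), $R_3=R^-(g_3/\|g_3\|,\ \beta_3d_2/\|g_3\|)$. As $r\to0$, these arguments stay bounded, and every limit point $(g,p)$ has $g^3\ne0$, $p\ne0$, and $p^3=0$. At $z=3$, the function $U$ then has a pole, $V$ is regular, and $W(3)<0$. Hence $R^-(g,p)\ne\chi^2$.

It follows that $\|R_3-\chi^2\|\ge2\eta$ for some $\eta>0$ and all small $r$. As in Corollary 11, the constants in Lemma 9 do not depend on $r$, and $\sum_k\varepsilon_k=O(r)$. The argument for case (P) in Theorem 10 gives $R_\infty=R_3+O(r)$. So $S_\infty$ stays in a fixed bounded interval and contains a band whose length is bounded below. By monotonicity, $\rho(S_\infty)$ is bounded away from zero.

## 6. Conclusion

We have determined the convergence factor of unrestarted CG methods with accurate line searches. The results are as follows:

1. On quadratics with exact searches, the seven formulas generate one map, which conserves the polynomial $R$ and is completely integrable when the eigenvalues are simple.
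2. Every nonterminating run on a quadratic has the factor $e^{-G(0)}$, determined by the Hessian and a single state of the orbit.
3. Under Assumptions A and B, the limiting factor exists for nonquadratic functions, and is either one or given by the same formula.
4. Near a solution, the FR and NPRP⁺ factors can be arbitrarily small while the PRP factor is bounded away from zero.
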